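\documentclass[11pt,letterpaper]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\supn}[1]{\lVert#1\rVert_\infty}
\newcommand{\qn}[1]{\lVert#1\rVert_q}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Robust Simultaneous Inference for High-Dimensional Means\\ under Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heavy tails and strong dependence among variables often occur together in high-dimensional data. Huber's estimator with a diverging threshold, the RA-mean, takes care of the tails. A union bound then controls all coordinates at once, but it ignores their dependence. For how many coordinates can the joint error be calibrated as if the data were Gaussian? We consider $n$ i.i.d.\ observations of $p$ arbitrarily dependent variables, with bounded central moments of order $k>2$ and variances bounded away from zero. We show that the critical exponent is $\theta_k=(k-2)/(3k-2)$. If $\log p=o(n^{\theta_k})$, suitably tuned RA-means admit a Gaussian approximation over rectangles, and a multiplier bootstrap gives simultaneous confidence intervals with asymptotically exact coverage. If $\log p\ge n^{\theta_k}\log^2 n$, then no estimator admits this approximation uniformly over the model, and no procedure estimates the Gaussian critical value with uniformly accurate level. The main tool is a new comparison inequality: for independent centered vectors with entries bounded by $B$, the expected maximum of their sum is within $75B\log p$ of that of the Gaussian vector with the same covariance. As a byproduct, the central limit theorem over rectangles for uniformly bounded independent vectors, with variances bounded away from zero, holds whenever $\log^3p=o(n)$, whatever the correlation matrix. This is the growth condition conjectured by Chernozhukov, Chetverikov and Kato.
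\end{abstract}

\section{Introduction}
\label{sec1}

Studies in genomics, imaging and finance routinely estimate far more parameters than they have observations. Many of these parameters are means: expression levels, entries of a covariance matrix, or scores of a regression model. Two features of such data make simultaneous inference difficult. The variables can be skewed and heavy-tailed, so that some of the sample means are grossly wrong, while medians estimate something else. The variables can also be strongly dependent, so that the effective number of comparisons is unknown and may be far below the nominal one.

\citet{FLW14} dealt with the first difficulty by letting the threshold in the loss of \citet{H64} diverge with the sample size. Building on \citet{C12}, they proved that the resulting robust approximate quadratic (RA) estimator of a mean concentrates exponentially when only the variance is finite. They proposed it for large-scale testing and covariance estimation, where a union bound gives uniform convergence. Accurate marginal tail probabilities were later obtained by \citet{ZBFL18}. For Student's statistics, \citet{FHY07} showed that normal calibration of $p$ tests is accurate under three moments when $\log p=o(n^{1/3})$; see also \citet{LS14}. Marginal results of this kind give the exact overall level when the tests are independent or weakly dependent. Under general dependence they give the Bonferroni bound, which can be very conservative.

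To account for general dependence, \citet{CCK13,CCK17} approximated the maximum of a sum of independent vectors by that of a Gaussian vector. For light-tailed data they required $\log^7p=o(n)$, and in the second paper they conjectured that the correct power is three. That power cannot be lowered, even for independent coordinates \citep{FK21}. It has been attained, up to a factor $\log^2n$, when the smallest eigenvalue of the correlation matrix is bounded away from zero \citep{CCK23}; see \citet{FKLZ23} for weaker nondegeneracy conditions. Such conditions exclude nearly duplicated variables, for which the Bonferroni bound loses the most. For an unrestricted correlation matrix, the weakest growth condition we know of is $\log^5p=o(n)$, due to \citet{CCKK22} and, for the bootstrap, to \citet{DZ20}. With only $k$ moments, sample means allow only polynomial growth of $p$ \citep{ZW17}. Exponential growth was recovered with trimmed and winsorized means by \citet{R24} and \citet{KP25}. The latter allow $\log p=o(n^{(k-2)/(5k-2)})$.

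This leaves a basic question open. With $k$ moments and no knowledge of the dependence, for how many means is Gaussian calibration possible at all? We answer it up to a logarithmic factor. Assume that the observations are i.i.d., that the central moments of some order $k>2$ are bounded, and that the variances are bounded away from zero. Put
\[
\theta_k=\frac{k-2}{3k-2}.
\]
When $\log p=o(n^{\theta_k})$, the vector of suitably tuned RA-means is asymptotically Gaussian over rectangles, and a multiplier bootstrap yields asymptotically exact simultaneous confidence intervals. When $\log p\ge n^{\theta_k}\log^2n$, the Gaussian approximation fails for every estimator at some distribution in the model, and the Gaussian critical value cannot be learned from the data. Thus the RA-mean attains the best possible exponent. The exponent is $1/7$ for three moments and $1/5$ for four, against $1/3$ for independent tests. Under heavy tails, dependence therefore has a price that no estimator avoids.

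The positive results rest on an inequality that is of separate interest. If $X_1,\dots,X_n$ are independent centered vectors in $\R^p$ with entries bounded by $B$, and $G$ is centered Gaussian with the covariance of their sum, then
\begin{equation}
\label{eq1.1}
\Big|\E\max_{j\le p}\sum_{i=1}^nX_{ij}-\E\max_{j\le p}G_j\Big|\le 75B\log p .
\end{equation}
The right side involves neither $n$ nor the covariance. The usual Lindeberg argument gives a bound of order $Bn^{1/3}\log^{2/3}p$. A version of \eqref{eq1.1} with shifts proves the conjectured central limit theorem under $\log^3p=o(n)$ for uniformly bounded vectors with variances bounded away from zero. For sub-exponential vectors it does so under $\log^3p\,\log^2n=o(n)$.

The rest of the paper proceeds as follows. Section~\ref{sec2} establishes the comparison inequality and the central limit theorem. Section~\ref{sec3} derives the Gaussian approximation of the RA-mean. Section~\ref{sec4} constructs simultaneous confidence intervals for means and, given suitable pilot estimators, for regression coefficients. Section~\ref{sec5} shows that the exponent $\theta_k$ is optimal. The proofs are collected in Section~\ref{sec6}.

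\section{Gaussian comparison for maxima}
\label{sec2}

We replace the summands by Gaussian vectors one at a time, after smoothing the maximum as in \citet{Ch05} and \citet{CCK13}. Suppose for now that the entries are bounded by one, and let
\begin{equation}
\label{eq2.1}
F(z)=b^{-1}\log\sum_{j=1}^pe^{bz_j},\qquad b=1/50,
\end{equation}
so that $0\le F(z)-\max_jz_j\le 50\log p$. Let $\cF$ be the class of functions $f(z)=\E F(z+\Gamma)$, where $\Gamma$ is a centered, possibly degenerate, Gaussian vector. Given $f\in\cF$ and a point $z$, write
\begin{equation}
\label{eq2.2}
q=\nabla f(z),\qquad A=\nabla^2f(z),\qquad K=\diag(q)^{-1}A,\qquad \qn{x}^2=\sum_{j=1}^pq_jx_j^2 .
\end{equation}
Thus $(Kx)_j$ is the derivative of $\log\partial_jf$ at $z$ in the direction $x$.

The key observation is that the partial derivatives of $f$ are log-concave and add up to one. Log-concavity bounds each of their Taylor remainders from above. Since the remainders add up to zero, this also bounds the sum of their absolute values.

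\begin{lem}
\label{lem1}
Let $f\in\cF$. The functions $\partial_jf$ are positive and log-concave, and their sum is one. For all $z,x\in\R^p$,
\begin{equation}
\label{eq2.3}
\supn{Kx}\le 2b\supn{x},\qquad 0\le x^TAx\le b\qn{x}^2,\qquad \qn{Kx}\le b\qn{x}.
\end{equation}
If $\supn{x}\le2$, then
\begin{equation}
\label{eq2.4}
\big|f(z+x)-f(z)-q^Tx-\tfrac12x^TAx\big|\le\tfrac43\qn{Kx}^2 .
\end{equation}
\end{lem}

A Gaussian increment is unbounded, so \eqref{eq2.4} does not apply to it. The next lemma shows that the same expansion holds on average, provided that the increment shares its covariance with a bounded vector.

\begin{lem}
\label{lem2}
Let $X$ be centered, with $\supn{X}\le1$ and covariance $\Lambda$, and let $\zeta\sim N(0,\Lambda)$. Fix $f\in\cF$ and $z\in\R^p$, and put $v_j=\E(KX)_j^2$ and $v=\sum_jq_jv_j$. Then $\E\partial_jf(z+\zeta)\le q_je^{v_j/2}$ for every $j$, and
\[
\big|\E f(z+\zeta)-f(z)-\tfrac12\tr(\Lambda A)\big|\le2v .
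\]
\end{lem}

By Lemmas~\ref{lem1} and~\ref{lem2}, one replacement costs a constant times $v$. We avoid adding up these costs. Instead we change $f$ by $O(\log p)$, in such a way that its second-order term pays for them. For a sign $s\in\{-1,1\}$, define
\begin{equation}
\label{eq2.5}
f^{[s]}(z)=\sup_{w\in\R^p}\Big\{sf(z+sw)-25\log\sum_{j=1}^pe^{w_j/25}\Big\}.
\end{equation}
Both ingredients of \eqref{eq2.5}, Gaussian smoothing and entropic smoothing of a maximum, are familiar as potential functions in online learning \citep{ALST14}.

\begin{lem}
\label{lem3}
For $f\in\cF$ and $s\in\{-1,1\}$, we have $sf-25\log p\le f^{[s]}\le sf$. Moreover, if $X$ and $\zeta$ are as in Lemma~\ref{lem2} and $g(z)=\E f(z+\zeta)$, then
\[
\E f^{[s]}(z+X)\ge g^{[s]}(z)\qquad\text{for all } z\in\R^p .
\]
\end{lem}

The last inequality has no error term, so it can be iterated any number of times. This gives the comparison theorem.

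\begin{thm}
\label{thm1}
Let $X_1,\dots,X_n$ be independent centered vectors in $\R^p$ with $\supn{X_i}\le B$, and let $G$ be centered Gaussian with the same covariance as $\sum_iX_i$. For every $y\in\R^p$,
\[
\Big|\E\max_{j\le p}\Big(y_j+\sum_{i=1}^nX_{ij}\Big)-\E\max_{j\le p}(y_j+G_j)\Big|\le75B\log p .
\]
\end{thm}

Only the constant can be improved. Indeed, index $p=2^n$ coordinates by $t\in\{-1,1\}^n$, and let $X_{it}=e_it_i$ with independent random signs $e_i$. At $y=0$ the two expectations are $n$ and $n\sqrt{2/\pi}$.

We now pass from expectations to probabilities. For random vectors $U$ and $V$ in $\R^p$, let
\[
\rho(U,V)=\sup_R|P(U\in R)-P(V\in R)|,
\]
where $R$ ranges over products of closed, possibly unbounded, intervals. Let $d(U,V)$ be the supremum of $|\E m(U)-\E m(V)|$ over the functions
\[
m(z)=\max\Big\{t,\ \max_j(z_j-u_j),\ \max_j(l_j-z_j)\Big\},\qquad t\in\R,\quad l,u\in\R^p .
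\]
Then $d$ satisfies the triangle inequality, and $d(U,V)\le\E\supn{U-V}$ under any coupling. Theorem~\ref{thm1}, applied to the vectors $(X_i,-X_i,0)\in\R^{2p+1}$, gives
\begin{equation}
\label{eq2.6}
d\Big(\sum_iX_i,\,G\Big)\le75B\log(2p+1).
\end{equation}

\begin{lem}
\label{lem4}
Let $G$ be a centered Gaussian vector in $\R^p$ with $\var(G_j)\ge\kappa^2>0$ for all $j$, and put $\nu=\{\sqrt{2\log(2p)}+2\}/\kappa$. If $d(S,G)\le\varepsilon$ and $P(\supn{U-S}>\varepsilon)\le\eta$, then $\rho(U,G)\le4\sqrt{\nu\varepsilon}+\eta$.
\end{lem}

\begin{thm}
\label{thm2}
Let $X_1,\dots,X_n$ be independent centered vectors in $\R^p$, with $n\ge3$. Let $U=n^{-1/2}\sum_iX_i$, and let $G$ be centered Gaussian with the same covariance as $U$. Assume that $\var(U_j)\ge\kappa^2>0$ for all $j$. There is an absolute constant $C$ such that:
\begin{itemize}
\item[(a)] if $|X_{ij}|\le B$ for all $i,j$, then
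\[
\rho(U,G)\le C\left\{\frac{B^2\log^3(2p)}{\kappa^2n}\right\}^{1/4};
\]
\item[(b)] if $\E\exp(|X_{ij}|/B)\le2$ for all $i,j$, then the same bound holds with $B\log n$ in place of $B$.
\end{itemize}
\end{thm}

For fixed $B$ and $\kappa$, part (a) gives the central limit theorem under $\log^3p=o(n)$, with no condition on the correlations. We do not claim that the outer exponent $1/4$ is optimal.

\section{RA-mean estimator}
\label{sec3}

From now on, $X_1,\dots,X_n$ are i.i.d.\ vectors in $\R^p$ with mean $\mu$ and covariance $\Sigma$, and $n\ge3$. We write $\sigma_j^2=\Sigma_{jj}$, $G\sim N(0,\Sigma)$ and $L=\log(pn)$. Our conditions involve only the marginal distributions:
\begin{itemize}
\item[(C1)] $\E|X_{ij}-\mu_j|^k\le M$ for all $j$, where $k>2$;
\item[(C2)] $\sigma_j\ge\kappa>0$ for all $j$.
\end{itemize}
Let $\cP$ be the class of distributions on $\R^p$ that satisfy them. Below, $c$ and $C$ are positive constants that depend only on $(k,M,\kappa)$ and may change from line to line.

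For a tuning parameter $0<\alpha\le1$, let $\psi_\alpha(x)=\max\{-\alpha^{-1},\min(x,\alpha^{-1})\}$. The RA-mean $\hat\mu_j$ of \citet{FLW14} is any solution of
\[
\sum_{i=1}^n\psi_\alpha(X_{ij}-\hat\mu_j)=0 .
\]
We will use the ideal scores, their normalized sum, and their empirical versions:
\begin{align*}
W_{ij}&=\psi_\alpha(X_{ij}-\mu_j)-\E\psi_\alpha(X_{ij}-\mu_j), & S&=n^{-1/2}\sum_{i=1}^nW_i,\\
\hat W_{ij}&=\psi_\alpha(X_{ij}-\hat\mu_j), & \hat\sigma_j^2&=n^{-1}\sum_{i=1}^n\hat W_{ij}^2 .
\end{align*}
Two errors separate $\sqrt n(\hat\mu-\mu)$ from $G$. Truncation biases the estimator, and $S$ is not exactly Gaussian. Theorem~\ref{thm1} determines the size of the second error, and we set
\begin{equation}
\label{eq3.1}
\varepsilon_n=\underbrace{\sqrt n\,\alpha^{k-1}}_{\text{bias}}+\underbrace{L/(\alpha\sqrt n)}_{\text{non-normality}},\qquad\gamma_n=\sqrt L\,\varepsilon_n .
\end{equation}
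The factor $\sqrt L$ appears because a Gaussian maximum can fluctuate by as little as $L^{-1/2}$. The next lemma shows that linearizing and Studentizing the estimator cost no more than $\varepsilon_n$.

\begin{lem}
\label{lem5}
Assume (C1) and (C2). If $\gamma_n\le c$, then with probability at least $1-5/n$,
\begin{gather*}
\supn{S}\le C\sqrt L,\qquad\supn{\sqrt n(\hat\mu-\mu)-S}\le C\varepsilon_n,\\
\max_{i,j}|\hat W_{ij}-W_{ij}|\le C\sqrt{L/n},\qquad\max_j|\hat\sigma_j-\sigma_j|\le C\varepsilon_n/\sqrt L .
\end{gather*}
\end{lem}

Combining this with Section~\ref{sec2} gives our main approximation result.

\begin{thm}
\label{thm3}
Under (C1) and (C2), for every $0<\alpha\le1$,
\[
\rho\big(\sqrt n(\hat\mu-\mu),\,G\big)\le C\gamma_n^{1/2}.
\]
If $L\le n$ and $\alpha=(L/n)^{1/k}$, then $\gamma_n=2(L^{3k-2}/n^{k-2})^{1/(2k)}$. With this choice the bound tends to zero, uniformly over $\cP$, whenever $\log p=o(n^{\theta_k})$.
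\end{thm}

We relate Theorem~\ref{thm3} to earlier work in three remarks.
\begin{enumerate}
\item The exponent $(k-2)/(3k-2)$ improves on the exponent $(k-2)/(5k-2)$ of \citet{KP25} for every $k>2$. With four moments it is $1/5$ in place of $1/9$. Their results also allow some contaminated observations, which we do not consider.
\item For uniform concentration, \citet{FLW14} take $\alpha$ of order $\sqrt{(\log p)/n}$. Our choice $(L/n)^{1/k}$ truncates more heavily. It is not essential to know $k$. If $\alpha=L^{3/2}n^{-1/2}\log n$, then \eqref{eq3.1} shows that $\gamma_n\to0$ for every $k$ such that $L\le n^{\theta_k}/\log n$.
\item The theorem applies to the entrywise RA estimator of a large covariance matrix proposed by \citet{FLW14}. One takes as coordinates the pairwise products of the mean-zero variables. It is enough that the variables have bounded moments of order $2k$, and that the products have variances bounded away from zero. Nothing is required of the correlations between the products.
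\end{enumerate}

\section{Simultaneous confidence intervals}
\label{sec4}

If $\Sigma$ were known, the critical value at confidence level $1-\delta$ would be a quantile of
\[
H(u)=P\Big(\max_{j\le p}|G_j|/\sigma_j\le u\Big).
\]
To estimate it, draw independent random signs $e_1,\dots,e_n$ and form
\[
T^*=\max_{j\le p}\frac{|\sum_{i=1}^ne_i\hat W_{ij}|}{\sqrt n\,\hat\sigma_j},
\]
with the convention $0/0=0$. Let $H^*$ be the distribution function of $T^*$ given the data, and let $\hat c=\inf\{u:H^*(u)\ge1-\delta\}$. The intervals are
\begin{equation}
\label{eq4.1}
I_j=\big[\hat\mu_j-\hat c\,\hat\sigma_j/\sqrt n,\ \ \hat\mu_j+\hat c\,\hat\sigma_j/\sqrt n\big],\qquad j=1,\dots,p .
\end{equation}

The standard analysis of the multiplier bootstrap compares the true and the estimated covariance matrices entry by entry. Without nondegeneracy, that step would bring back a higher power of $L$. We use instead the device of \citet{H52} and apply Theorem~\ref{thm1} to two bootstrap replicates jointly.

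\begin{thm}
\label{thm4}
Under (C1) and (C2), for all $0<\alpha\le1$ and $0<\delta<1$,
\[
P\big(|H(\hat c)-(1-\delta)|>\gamma_n^{1/6}\big)\le C\gamma_n^{1/6}
\quad\text{and}\quad
\big|P(\mu_j\in I_j\text{ for all }j)-(1-\delta)\big|\le C\gamma_n^{1/6}.
\]
In particular, with $\alpha=(L/n)^{1/k}$, the coverage tends to $1-\delta$ uniformly over $\cP$ when $\log p=o(n^{\theta_k})$.
\end{thm}

The same intervals serve for high-dimensional mean regression with asymmetric and heteroscedastic errors. Let $(x_i,y_i)$ be i.i.d.\ with $y_i=x_i^T\beta^*+\epsilon_i$ and $\E(\epsilon_i\mid x_i)=0$, and put $\Sigma_x=\E x_ix_i^T$. Suppose that an independent sample provides a pilot estimator $\tilde\beta$, such as the RA-Lasso of \citet{FLW14}, and an approximate inverse $\tilde\Omega$ of $\Sigma_x$. Following the debiasing idea of \citet{ZZ14}, we compute \eqref{eq4.1} from the vectors
\[
X_i=\tilde\beta+\tilde\Omega x_i(y_i-x_i^T\tilde\beta).
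\]

\begin{thm}
\label{thm5}
Let $k>2$, $\log p=o(n^{\theta_k})$ and $\alpha=(L/n)^{1/k}$. Assume that, for some positive constants $c_0$ and $C_0$:
\begin{itemize}
\item[(R1)] $\E(\epsilon_i^2\mid x_i)\ge c_0$ and $\E(|\epsilon_i|^k\mid x_i)\le C_0$;
\item[(R2)] $\E(x_i^Tu)^2\ge c_0$ and $\E|x_i^Tu|^{2k}\le C_0$ for all unit vectors $u$;
\item[(R3)] with probability tending to one, $\|\tilde\beta-\beta^*\|_2\le C_0$ and all rows of $\tilde\Omega$ have Euclidean norm in $[c_0,C_0]$; moreover, $\supn{(I-\tilde\Omega\Sigma_x)(\tilde\beta-\beta^*)}=o_P(1/\sqrt{nL})$.
\end{itemize}
Then $P(\beta_j^*\in I_j\text{ for all }j)\to1-\delta$.
\end{thm}

The last requirement in (R3) is automatic if $\Sigma_x$ is known and $\tilde\Omega=\Sigma_x^{-1}$. Suppose instead that the entries of $I-\tilde\Omega\Sigma_x$ are uniformly $O_P(\sqrt{L/n})$ and that $\|\tilde\beta-\beta^*\|_1=O_P(s_0\sqrt{L/n})$ for a sparsity level $s_0$. Then the requirement holds when $s_0L^{3/2}=o(\sqrt n)$.

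\section{Optimality of the exponent}
\label{sec5}

One may hope that another robust estimator, or a more refined bootstrap, would allow a larger exponent. The next theorem shows that this is impossible for Gaussian calibration. We write $G_P$ and $H_P$ to show the dependence on the underlying distribution.

\begin{thm}
\label{thm6}
Fix $k>2$, $\kappa>0$ and $M>\kappa^k$, and suppose that $\log p\ge n^{\theta_k}\log^2n$.
\begin{itemize}
\item[(a)] Every sequence of estimators $\tilde\mu$, randomized or not, satisfies
\[
\liminf_{n\to\infty}\ \sup_{P\in\cP}\ \rho\big(\sqrt n(\tilde\mu-\mu),\,G_P\big)\ge1/2 .
\]
\item[(b)] For $0<\eta<\min(\delta,1-\delta)$, every sequence of data-dependent critical values $\tilde c$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{P\in\cP}\ P\big(|H_P(\tilde c)-(1-\delta)|>\eta\big)\ge1/2 .
\]
\end{itemize}
\end{thm}

The least favorable distributions consist of clusters of nearly identical variables. Within a cluster, the variables differ through about $\log p$ types of rare shocks, each of which is seen only a few times in the sample. The shocks hardly affect any single variance. Together, however, they move the Gaussian maximum by more than its spread, and the sample cannot tell by how much.

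Theorems~\ref{thm3}, \ref{thm4} and~\ref{thm6} locate the limit of Gaussian calibration within a factor $\log^2n$ in $\log p$. We have not closed this remaining gap. Theorem~\ref{thm6} does not rule out other kinds of inference, such as conservative intervals based on the union bound.

\section{Proofs}
\label{sec6}

We use two known results. The theorem of \citet{P73} states that integrating a log-concave function over some of its variables gives a log-concave function. Nazarov's inequality \citep{CCK17b} states that if $Y$ is a centered Gaussian vector in $\R^m$ with $\var(Y_j)\ge\kappa^2$ for all $j$, then for every $y\in\R^m$ the distribution function of $\max_j(Y_j-y_j)$ is Lipschitz with constant $(\sqrt{2\log m}+2)/\kappa$.

\begin{proof}[\textbf{Proof of Lemma \ref{lem1}.}]
The derivatives of $F$ of each positive order are bounded, so we may differentiate under the expectation. The functions $F_j=\partial_jF=\exp(bz_j-bF)$ are positive and add up to one. They are log-concave because $F$ is convex. Write $\Gamma$ as a linear image of a standard Gaussian vector. Pr\'ekopa's theorem then shows that $\partial_jf(z)=\E F_j(z+\Gamma)$ is log-concave.

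Direct differentiation gives
\[
x^T\nabla F_j=bF_j\Big(x_j-\sum_lF_lx_l\Big),\qquad
x^T\nabla^2F\,x=b\Big\{\sum_jF_jx_j^2-\Big(\sum_jF_jx_j\Big)^2\Big\}.
\]
Taking expectations yields the first two claims in \eqref{eq2.3}. For the inner product $\langle x,x'\rangle_q=\sum_jq_jx_jx_j'$, we have $\langle x,Kx'\rangle_q=x^TAx'$. Hence $K$ is self-adjoint with spectrum in $[0,b]$, which gives the third claim.

Now let $\supn{x}\le2$. Put $a=Kx$, so that $\supn{a}\le1$, and for $0\le t\le1$ let
\[
r(t)=\nabla f(z+tx)-q-tAx .
\]
A concave function lies below its tangent, so $\partial_jf(z+tx)\le q_je^{ta_j}$. Since $(Ax)_j=q_ja_j$, it follows that
\[
r_j(t)\le q_j(e^{ta_j}-1-ta_j)\le t^2q_ja_j^2 .
\]
The identity $\sum_j\partial_jf=1$ implies $\sum_jr_j(t)=0$. Therefore
\[
\|r(t)\|_1=2\sum_j\max\{r_j(t),0\}\le2t^2\qn{a}^2 .
\]
The left side of \eqref{eq2.4} equals $|\int_0^1x^Tr(t)\,dt|$, which is at most $\frac43\qn{a}^2$.
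\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem2}.}]
For $0\le t\le1$, let $f_t(\cdot)=\E f(\cdot+\sqrt t\,\zeta)$, which belongs to $\cF$, and let $A_t=\nabla^2f_t(z)$. By the heat equation,
\begin{equation}
\label{eq6.1}
\E f(z+\zeta)-f(z)-\tfrac12\tr(\Lambda A)=\frac12\int_0^1\E\big[X^T(A_t-A)X\big]\,dt .
\end{equation}
Fix $t$ and a vector $x$ with $\supn{x}\le1$. Put $a=Kx$ and $h_j(u)=\partial_jf_t(z+ux)$ for $u\in\R$. By \eqref{eq2.3}, $|a_j|\le2b$ and $v_j\le4b^2$. Since $\partial_jf$ is log-concave and $(K\zeta)_j\sim N(0,v_j)$,
\begin{equation}
\label{eq6.2}
h_j(u)\le q_j\E\exp\{ua_j+\sqrt t\,(K\zeta)_j\}\le q_je^{ua_j+v_j/2}=:\bar h_j(u).
\end{equation}
The case $t=1$, $u=0$ is the first assertion of the lemma.

The function $D_j=\log\bar h_j-\log h_j$ is nonnegative by \eqref{eq6.2}. It is convex, because $\log\bar h_j$ is affine and $h_j$ is log-concave. Hence $|D_j'(0)|\le D_j(1)+D_j(-1)$. Also, \eqref{eq2.3} applied to $f_t$ gives $h_j(0)\le e^{2b}h_j(\pm1)$, and $h_jD_j\le h_j(e^{D_j}-1)=\bar h_j-h_j$. Using $\sum_jh_j=1$ and $\cosh a_j\le e^{a_j^2/2}$, we obtain
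\begin{align*}
\sum_jh_j(0)|D_j'(0)|
&\le e^{2b}\sum_{u=\pm1}\Big\{\sum_j\bar h_j(u)-1\Big\}
=2e^{2b}\sum_jq_j\big(e^{v_j/2}\cosh a_j-1\big)\\
&\le e^{2b+4b^2}\big(\qn{a}^2+v\big).
\end{align*}
Both $(h_j(0))_{j\le p}$ and $q$ are probability vectors, so \eqref{eq6.2} also gives
\[
\sum_j|h_j(0)-q_j|\le2\sum_jq_j(e^{v_j/2}-1)\le e^{2b^2}v .
\]
Finally, $(A_tx)_j=h_j'(0)=h_j(0)\{a_j-D_j'(0)\}$, while $(Ax)_j=q_ja_j$. With $b=1/50$, the last two displays yield
\[
\|(A_t-A)x\|_1\le e^{2b+4b^2}\big(\qn{a}^2+v\big)+2be^{2b^2}v\le2\big(\qn{Kx}^2+v\big).
\]
Take $x=X$ and note that $\E\qn{KX}^2=v$. The integrand in \eqref{eq6.1} is then at most $4v$ in absolute value.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem3}.}]
Taking $w=0$ in \eqref{eq2.5} gives $f^{[s]}\ge sf-25\log p$. Since $\nabla f$ is always a probability vector, $sf(z+sw)\le sf(z)+\max_jw_j$. This gives $f^{[s]}\le sf$. Note also that $f^{[s]}$ is Lipschitz. We prove the second assertion in two steps.

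(a) We first show that the supremum defining $g^{[s]}(z)$ is attained. As $g\in\cF$, we can write $g(\cdot)=\E F(\cdot+\Gamma)$. The objective is unchanged when a constant is added to all the $w_j$. We may therefore assume that the numbers $r_j=e^{w_j/25}$ add up to one. With $Q_j=\partial_jF(z+\Gamma)$, the objective becomes
\[
sg(z)+50s\,\E\log\sum_jr_j^{s/2}Q_j ,
\]
where $\E|\log Q_j|<\infty$ for each $j$.

If $s=-1$, this tends to $-\infty$ at the boundary of the simplex, so it has an interior maximizer. If $s=1$, the sum lies between $\min_jQ_j$ and $1$, so the objective extends continuously to the closed simplex. Suppose that $r_l=0$, and move to $(1-t)r+t\mathbf e_l$, where $\mathbf e_l$ is the $l$th unit vector. The sum is multiplied by at least $\sqrt{1-t}+\sqrt t\,Q_l$, and
\[
\E\log\big(\sqrt{1-t}+\sqrt t\,Q_l\big)=\sqrt t\,\E Q_l+O(t)>0
\]
for small $t>0$. The maximizer is again interior.

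(b) Let $w$ be a maximizer, normalized as in (a), and put $z'=z+sw$. Then $g^{[s]}(z)=sg(z')$, and the first-order condition reads $r_j=\partial_jg(z')$. Let $q,A,K,v_j$ and $v$ refer to the function $f$ at the point $z'$. Lemma~\ref{lem2} gives
\begin{equation}
\label{eq6.3}
r_j\le e^{2b^2}q_j,\qquad sf(z')+\tfrac s2\tr(\Lambda A)\ge g^{[s]}(z)-2v .
\end{equation}
In the supremum defining $f^{[s]}(z+X)$, use the trial vector $w+25KX$. With $X'=X+25sKX$, this gives
\begin{equation}
\label{eq6.4}
f^{[s]}(z+X)\ge sf(z'+X')-25\log\sum_jr_je^{(KX)_j}.
\end{equation}

By \eqref{eq2.3}, $\supn{X'}\le2$ and $\qn{KX'}\le\frac32\qn{KX}$. Since $X^TAKX=\qn{KX}^2$, we also have
\[
\tfrac s2X'^TAX'\ge\tfrac s2X^TAX+\Big(25-\frac{25^2b}2\Big)\qn{KX}^2=\tfrac s2X^TAX+18.75\,\qn{KX}^2 .
\]
Apply \eqref{eq2.4} to $X'$. The remainder is at most $3\qn{KX}^2$, and $\E X'=0$. Together with \eqref{eq6.3}, this yields
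\[
\E\,sf(z'+X')\ge sf(z')+\tfrac s2\tr(\Lambda A)+15.75\,v\ge g^{[s]}(z)+13.75\,v .
\]

For the last term of \eqref{eq6.4}, use $\log u\le u-1$, $\E(KX)_j=0$, $|(KX)_j|\le2b$ and \eqref{eq6.3}:
\[
25\,\E\log\sum_jr_je^{(KX)_j}\le25\sum_jr_j\big(\E e^{(KX)_j}-1\big)\le\tfrac{25}2e^{2b+2b^2}v\le13.75\,v .
\]
Taking expectations in \eqref{eq6.4} finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}.}]
By scaling, assume that $B=1$. Let $\zeta_1,\dots,\zeta_n$ be independent centered Gaussian vectors, where $\zeta_i$ has the covariance of $X_i$. Put $f_i(z)=\E F(z+\zeta_{i+1}+\dots+\zeta_n)$. Then $f_n=F$, $f_0(y)=\E F(y+G)$, and $f_{i-1}(z)=\E f_i(z+\zeta_i)$.

Let $Y_i=y+X_1+\dots+X_i$. Conditioning on $Y_{i-1}$ and applying Lemma~\ref{lem3}, we get $\E f_i^{[s]}(Y_i)\ge\E f_{i-1}^{[s]}(Y_{i-1})$. Therefore
\[
s\E F(Y_n)\ge\E f_n^{[s]}(Y_n)\ge f_0^{[s]}(y)\ge s\E F(y+G)-25\log p .
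\]
This holds for both signs, so $|\E F(Y_n)-\E F(y+G)|\le25\log p$. Replacing $F$ by the maximum changes the difference by at most $50\log p$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem4}.}]
By monotone convergence it suffices to treat a bounded rectangle $\prod_j[l_j,u_j]$. It equals $\{z:J(z)\le0\}$, where $J(z)=\max_j\max(z_j-u_j,\,l_j-z_j)$. By Nazarov's inequality, the distribution function of $J(G)$ is $\nu$-Lipschitz. For any integrable $Y$ and any $h>0$,
\[
\E\max(Y,t+h)-\E\max(Y,t)=\int_t^{t+h}P(Y\le u)\,du .
\]
Since $d(S,G)\le\varepsilon$, these integrals for $Y=J(S)$ and $Y=J(G)$ differ by at most $2\varepsilon$. Hence
\[
P\{J(U)\le0\}\le\frac1h\int_\varepsilon^{\varepsilon+h}P\{J(S)\le u\}\,du+\eta
\le P\{J(G)\le0\}+\nu(\varepsilon+h)+\frac{2\varepsilon}h+\eta .
\]
Integrating over $[-\varepsilon-h,-\varepsilon]$ gives the matching lower bound. With $h=\sqrt{2\varepsilon/\nu}$, the error is $\nu\varepsilon+2\sqrt{2\nu\varepsilon}+\eta$. This proves the claim when $\nu\varepsilon\le1$. Otherwise the claim is trivial.
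\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}.}]
Part (a) follows from \eqref{eq2.6}, applied to $X_i/\sqrt n$, and Lemma~\ref{lem4}.

For part (b), let $D_{ij}=\mathrm{sgn}(X_{ij})(|X_{ij}|-B\log n)_+$. Then $\E e^{|D_{ij}|/B}\le1+2/n$. It follows that $\E|D_{ij}|\le2B/n$ and $\E D_{ij}^2\le4B^2/n$. By independence and Jensen's inequality, $\E\max_j\sum_i|D_{ij}|\le B(\log p+2)$.

The vectors $X_i'=X_i-D_i+\E D_i$ are centered, with entries bounded by $2B\log n$. Let $U'=n^{-1/2}\sum_iX_i'$, and let $(G,G')$ be centered and jointly Gaussian with the covariance of $(U,U')$. Then
\[
\E\supn{U-U'}\le\frac{B(\log p+4)}{\sqrt n},\qquad\E\supn{G-G'}\le\frac{2B\sqrt{2\log(2p)}}{\sqrt n}.
\]
Bounding $d(U',G')$ by \eqref{eq2.6}, we find $d(U,G)\le CB\log n\,\log(2p)/\sqrt n$. Now apply Lemma~\ref{lem4}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem5}.}]
Since $L\ge1$, we have $\varepsilon_n\le\gamma_n\le c$. The definition \eqref{eq3.1} implies
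\begin{equation}
\label{eq6.5}
\frac L{\sqrt n}\le\frac L{\alpha\sqrt n}\le\varepsilon_n,\qquad
\sqrt L\,\alpha^{k/2-1}\le\varepsilon_n,\qquad
\alpha^k+\frac Ln\le\frac{\varepsilon_n}{\sqrt n}.
\end{equation}
The middle inequality holds because its left side is the geometric mean of the two terms of $\varepsilon_n$. Let $Z_{ij}=X_{ij}-\mu_j$. As $|Z_{ij}-\psi_\alpha(Z_{ij})|\le|Z_{ij}|I(|Z_{ij}|>1/\alpha)$, condition (C1) gives
\begin{equation}
\label{eq6.6}
|\E\psi_\alpha(Z_{ij})|\le M\alpha^{k-1},\qquad\E(Z_{ij}-W_{ij})^2\le M\alpha^{k-2}.
\end{equation}
Moreover, $|W_{ij}|\le2/\alpha$, $\E W_{ij}^2\le C$ and $\E W_{ij}^4\le C\alpha^{-2}$.

Let $N_j$ be the number of indices $i$ with $|Z_{ij}|>1/(2\alpha)$, so that $\E N_j\le Cn\alpha^k$. Apply Bernstein's inequality at level $e^{-L}=1/(pn)$ to each of five tails for each $j$, and use \eqref{eq6.5}. With probability at least $1-5/n$, for all $j$,
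\begin{equation}
\label{eq6.7}
|S_j|\le C\sqrt L,\qquad
\Big|\frac1n\sum_iW_{ij}^2-\E W_{1j}^2\Big|\le\frac{C\varepsilon_n}{\sqrt L},\qquad
\frac{N_j}n\le\frac{C\varepsilon_n}{\sqrt n}.
\end{equation}
We work on this event.

The function $h_j(t)=n^{-1}\sum_i\psi_\alpha(Z_{ij}-t)$ is nonincreasing and vanishes at $t_j=\hat\mu_j-\mu_j$. By \eqref{eq6.6}, $|\sqrt n\,h_j(0)-S_j|\le M\varepsilon_n$, and so $|h_j(0)|\le C\sqrt{L/n}$. For $|t|\le1/2$, the quantity $\psi_\alpha(Z_{ij}-t)-\psi_\alpha(Z_{ij})+t$ is at most $|t|$ in absolute value, and it vanishes when $|Z_{ij}|\le1/(2\alpha)$. Hence
\[
|h_j(t)-h_j(0)+t|\le|t|N_j/n\qquad\text{for }|t|\le1/2 .
\]
If $c$ is small, this gives $h_j(-1/2)>0>h_j(1/2)$, and thus $|t_j|<1/2$. Taking $t=t_j$, we obtain first $|t_j|\le2|h_j(0)|\le C\sqrt{L/n}$, and then $\sqrt n\,|t_j-h_j(0)|\le C\varepsilon_n$. This proves the first two bounds.

The third follows from $|\hat W_{ij}-W_{ij}|\le|t_j|+M\alpha^{k-1}$. For the fourth, compare in turn
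\[
\hat\sigma_j,\qquad\Big(n^{-1}\sum_iW_{ij}^2\Big)^{1/2},\qquad(\E W_{1j}^2)^{1/2},\qquad\sigma_j .
\]
The first two differ by at most $C\sqrt{L/n}$. The last two differ by at most $\sqrt M\alpha^{k/2-1}$, so the third is at least $\kappa/2$. By \eqref{eq6.7}, the middle two then differ by at most $C\varepsilon_n/\sqrt L$. In view of \eqref{eq6.5}, all three differences are at most $C\varepsilon_n/\sqrt L$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}.}]
We may assume that $\gamma_n\le c$, since otherwise the bound holds with a large $C$. Let $(G,G')$ be centered and jointly Gaussian with the covariance of $(X_1-\mu,W_1)$. By \eqref{eq6.5} and \eqref{eq6.6},
\begin{equation}
\label{eq6.8}
\E\supn{G-G'}\le\sqrt{2M\alpha^{k-2}\log(2p)}\le C\varepsilon_n .
\end{equation}
The entries of $W_i/\sqrt n$ are bounded by $2/(\alpha\sqrt n)$, so \eqref{eq2.6} gives $d(S,G')\le C\varepsilon_n$. Thus $d(S,G)\le C\varepsilon_n$. Apply Lemmas~\ref{lem4} and~\ref{lem5} with $U=\sqrt n(\hat\mu-\mu)$ and $\nu\le C\sqrt L$. We obtain $\rho(U,G)\le C\gamma_n^{1/2}+5/n$. The last term can be absorbed because $\gamma_n\ge n^{-1/2}$. When $\alpha^k=L/n$, the two terms of $\varepsilon_n$ are equal, which gives the stated value of $\gamma_n$.
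\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm4}.}]
Again assume that $\gamma_n\le c$, and let $\mathcal E$ be the event of Lemma~\ref{lem5}. By Nazarov's inequality, $H$ is Lipschitz with constant $C\sqrt L$. Put $T=\max_j\sqrt n\,|\hat\mu_j-\mu_j|/\hat\sigma_j$. On $\mathcal E$, the vector with entries $\sqrt n(\hat\mu_j-\mu_j)\sigma_j/\hat\sigma_j$ is within $C\varepsilon_n$ of $S$. Since $d(S,G)\le C\varepsilon_n$, Lemma~\ref{lem4} gives
\begin{equation}
\label{eq6.9}
\sup_u|P(T\le u)-H(u)|\le C\gamma_n^{1/2}.
\end{equation}

We first study the ideal bootstrap. Let $H_0^*$ be the conditional distribution function, given the data, of
\[
T_0^*=\max_j\Big|n^{-1/2}\sum_ie_iW_{ij}\Big|\Big/\sigma_j .
\]
Take a second independent sequence of signs $e_i'$. Unconditionally, the vectors $(e_iW_i,e_i'W_i)\in\R^{2p}$ are independent and centered, with entries bounded by $2/\alpha$. Their covariance is that of two independent copies of $G'$. By \eqref{eq2.6}, \eqref{eq6.8} and Lemma~\ref{lem4}, their normalized sum is within $C\gamma_n^{1/2}$, in the distance $\rho$, of a pair of independent copies of $G$. Given the data, its two halves are independent and identically distributed. Therefore, for every $u$,
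\[
|\E H_0^*(u)-H(u)|\le C\gamma_n^{1/2},\qquad|\E H_0^*(u)^2-H(u)^2|\le C\gamma_n^{1/2}.
\]
It follows that $\E\{H_0^*(u)-H(u)\}^2\le C\gamma_n^{1/2}$.

Next, condition on data in $\mathcal E$. By Hoeffding's inequality, with conditional probability at least $1-4/n$,
\[
T^*\le\sqrt{2L}\qquad\text{and}\qquad\Big\|n^{-1/2}\sum_ie_i(\hat W_i-W_i)\Big\|_\infty\le CL/\sqrt n .
\]
Together with the bound on $\hat\sigma_j-\sigma_j$, these imply $|T^*-T_0^*|\le C\varepsilon_n$. So, on $\mathcal E$,
\[
H_0^*(u-C\varepsilon_n)-4/n\le H^*(u)\le H_0^*(u+C\varepsilon_n)+4/n .
\]
By the Lipschitz property of $H$, we conclude that $\E\{H^*(u)-H(u)\}^2\le C\gamma_n^{1/2}$ for every $u$.

Let $\eta=\gamma_n^{1/6}$, and choose $u_\pm$ with $H(u_\pm)=1-\delta\pm\eta$. If the required value lies outside $(0,1)$, set the corresponding $u_\pm$ to $\pm\infty$. Chebyshev's inequality at these two points gives
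\begin{equation}
\label{eq6.10}
P(u_-\le\hat c\le u_+)\ge1-C\gamma_n^{1/2}/\eta^2=1-C\eta .
\end{equation}
This is the first assertion. It also shows that
\[
P(T\le u_-)-C\eta\le P(T\le\hat c)\le P(T\le u_+)+C\eta .
\]
On $\mathcal E$, the intervals cover $\mu$ exactly when $T\le\hat c$. The second assertion now follows from \eqref{eq6.9}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm5}.}]
Condition on pilots that satisfy the bounds in (R3). The $X_i$ are then i.i.d.\ with mean
\[
\mu=\beta^*+(I-\tilde\Omega\Sigma_x)(\tilde\beta-\beta^*).
\]
If $\omega_j^T$ is the $j$th row of $\tilde\Omega$, then $X_{ij}-\tilde\beta_j=(\omega_j^Tx_i)\{\epsilon_i+x_i^T(\beta^*-\tilde\beta)\}$. Its $k$th absolute moment is bounded, by (R1), (R2) and the Cauchy--Schwarz inequality. Also, $\var(X_{ij})\ge\E\var(X_{ij}\mid x_i)\ge c_0^4$. So (C1) and (C2) hold with fixed constants, and $\gamma_n\to0$.

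By (R3) and Lemma~\ref{lem5}, replacing $\mu$ by $\beta^*$ changes $T$ by $o_P(L^{-1/2})$. Since $H$ is $C\sqrt L$-Lipschitz, the result follows from \eqref{eq6.9} and \eqref{eq6.10} after averaging over the pilots.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm6}.}]
We use two priors with matching moments, in the manner of \citet{LNS99} and \citet{WY16}. Take $n$ large and set
\[
N=\lfloor\tfrac12n^{\theta_k}\log^2n\rfloor,\qquad r=\lceil\log n\rceil,\qquad\tau=c_1(n/N)^{1/k},
\]
where $c_1>0$ is a small constant. Then $N\le n$ and $4^N\le p$. The proof has four steps.

\emph{Step 1: the distributions.} Fix $\lambda\in[0,1]^N$. Let $\xi_1,\dots,\xi_{2^N}$ be random signs. Let $V_1,\dots,V_N$ take values in $\{-1,0,1\}$, with $P(V_a=1)=P(V_a=-1)=\lambda_a/(2n)$. All these variables are independent. Define $4^N$ coordinates by
\[
X_{(l,t)}=\kappa\xi_l+\tau\sum_{a=1}^Nt_aV_a,\qquad l\le2^N,\quad t\in\{-1,1\}^N .
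\]
Fill the remaining coordinates with copies of the first, and call the resulting distribution $P_\lambda$. Its mean is zero, and all coordinates have variance $\sigma^2=\kappa^2+\tau^2\sum_a\lambda_a/n$. The probability that exactly $m$ of the $V_a$ are nonzero is at most $(N/n)^m/m!$. Hence
\[
\E\Big|\tau\sum_at_aV_a\Big|^k\le\tau^k\frac Nn\sum_{m\ge1}\frac{m^k}{m!}=c_1^k\sum_{m\ge1}\frac{m^k}{m!}.
\]
Since $M>\kappa^k$, Minkowski's inequality shows that $P_\lambda\in\cP$ for all $\lambda$ if $c_1$ is small enough.

\emph{Step 2: the priors.} Under the prior $\Pi_\pm$, let $\lambda_a=\sin^2\varphi_a$, where the $\varphi_a$ are i.i.d.\ with density $\{1\pm\cos(2r\varphi)\}/\pi$ on $[0,\pi]$. For integers $m<r$, the function $\sin^{2m}\varphi$ is orthogonal to $\cos(2r\varphi)$. Also, $\int_0^\pi\sin\varphi\cos(2r\varphi)\,d\varphi=-2/(4r^2-1)$. Thus
\begin{equation}
\label{eq6.11}
\E_+\lambda_a^m=\E_-\lambda_a^m\quad(0\le m<r),\qquad
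\E_\pm\sqrt{\lambda_a}=\frac2\pi\Big(1\mp\frac1{4r^2-1}\Big).
\end{equation}

Let $Q_\pm$ be the distribution of the sample when $\lambda\sim\Pi_\pm$. Let $n_a$ be the number of observations in which $V_a\ne0$. Given $(n_a)_{a\le N}$, the distribution of the sample does not depend on $\lambda$. Under either prior the $n_a$ are i.i.d., with generating function
\[
\E_\pm\Big\{1+\frac{(z-1)\lambda_a}n\Big\}^n=\sum_{m=0}^n\binom nmn^{-m}\,(\E_\pm\lambda_a^m)\,(z-1)^m .
\]
The absolute values of the coefficients of $(z-1)^m$ add up to $2^m$. By \eqref{eq6.11}, the total variation distance therefore satisfies
\begin{equation}
\label{eq6.12}
\|Q_+-Q_-\|_{\mathrm{TV}}\le N\sum_{m\ge r}\frac{2^m}{m!}\le ne^2(2e/r)^r\to0 .
\end{equation}

\emph{Step 3: the Gaussian maxima.} The Gaussian vector associated with $P_\lambda$ has coordinates $\kappa g_l+\tau n^{-1/2}\sum_at_a\sqrt{\lambda_a}\,g_a'$, where the $g_l$ and $g_a'$ are independent standard normal variables. Consequently,
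\[
\supn{G}=\kappa\max_{l\le2^N}|g_l|+\frac\tau{\sqrt n}\sum_{a=1}^N\sqrt{\lambda_a}\,|g_a'| .
\]
By the classical limit theorem for normal maxima, $\max_l|g_l|=b_N+O_P(N^{-1/2})$ for constants $b_N=O(\sqrt N)$. Put
\[
m_\pm=\kappa b_N+\sqrt{\frac2\pi}\,\frac{\tau N}{\sqrt n}\,\E_\pm\sqrt{\lambda_1},\qquad
\Delta=m_--m_+\asymp\frac{\tau N}{r^2\sqrt n}.
\]
When $\lambda\sim\Pi_\pm$, Chebyshev's inequality gives $\supn{G}=m_\pm+O_P(N^{-1/2}+\tau\sqrt{N/n})$. By the choice of $N$, and because $k>2$,
\[
\Delta\sqrt N\asymp\frac{N^{3/2-1/k}}{r^2n^{1/2-1/k}}\asymp(\log n)^{1-2/k}\to\infty,\qquad
\frac{\Delta}{\tau\sqrt{N/n}}\asymp\frac{\sqrt N}{r^2}\to\infty .
\]
Hence $\supn{G}=m_\pm+o_P(\Delta)$.

Under both priors, $\sigma^2=\bar\sigma^2+O_P(\tau^2\sqrt N/n)$, where $\bar\sigma^2=\kappa^2+\tau^2N/(2n)\asymp1$. Since $m_\pm=O(\sqrt N)$ and $\tau^2N/n=o(\Delta)$, we also have $\supn{G}/\sigma=m_\pm/\bar\sigma+o_P(\Delta)$.

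\emph{Step 4: conclusion.} Let $u=(m_++m_-)/2$. By Step 3, the prior average of $P(\supn{G}\le u)$ tends to one under $\Pi_+$ and to zero under $\Pi_-$. Put $a_\pm=Q_\pm(\sqrt n\supn{\tilde\mu}\le u)$, so that $a_+-a_-\to0$ by \eqref{eq6.12}. Every $P_\lambda$ has mean zero. The supremum in (a) is therefore at least $\max(1-a_+,a_-)-o(1)\ge1/2-o(1)$.

In the same way, $H_{P_\lambda}(u/\bar\sigma)$ tends in probability to one under $\Pi_+$ and to zero under $\Pi_-$. Outside events of vanishing probability, the event in (b) thus occurs under $\Pi_+$ whenever $\tilde c\ge u/\bar\sigma$, and under $\Pi_-$ whenever $\tilde c<u/\bar\sigma$. By \eqref{eq6.12},
\[
Q_+(\tilde c\ge u/\bar\sigma)+Q_-(\tilde c<u/\bar\sigma)\to1,
\]
which proves (b).
\end{proof}

\end{document}
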